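# Gaussian averages of interpolated bodies without order statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the estimates of Gordon, Litvak, Mendelson and Pajor for the Gaussian averages of $B_{p_0}^n\cap tB_{p_1}^n$ and $B_{p\infty}^n\cap\rho B_2^n$. Each upper bound comes from one $\ell_s$-ball containing the body, and each lower bound from one vector in it. The argument also closes the two gaps between the original upper and lower bounds.

Keywords: Gaussian averages, Gaussian width, Hölder's inequality, interpolation, weak-$\ell_p$ ball.

## 1 Introduction

Diameters of random sections and errors of reconstruction from random measurements are controlled by the Gaussian average
$$\ell_*(T)=\mathbb E\sup_{y\in T}\sum_{i=1}^n g_iy_i$$
of a suitable intersection $T\subset\mathbb R^n$ of two bodies. Here $g_1,\dots,g_n$ are independent standard Gaussian variables. Gordon, Litvak, Mendelson and Pajor [GoLMP] estimated $\ell_*(T)$ for two basic families of intersections. We prove their results in the following form, where $\sim$ denotes equivalence up to absolute constants.

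**Theorem A** *Let $1\le q_0<q_1\le\infty$, $1/p_j+1/q_j=1$, $1/r=1/q_0-1/q_1$ and $1\le t\le n^{1/r}$. Put $L=B_{p_0}^n\cap tB_{p_1}^n$ and $m=t^r$. If $q_0\ge\ln(2n)$, then $\ell_*(L)\sim\sqrt{\ln(2n)}$. Otherwise*
$$\ell_*(L)\sim m^{1/q_0}\sqrt q\,(n/m)^{1/q},\tag{1}$$
*where $q$ is the point of $[q_0,q_1]$ nearest to $\lambda=\ln(2n/m)$.*

**Theorem B** *Let $0<p\le1$, $1/\gamma=1/p-1/2$ and $n^{-1/\gamma}<\rho<1$. Put $K=B_{p\infty}^n\cap\rho B_2^n$, $m=\rho^{-\gamma}$ and $\lambda=\ln(2n/m)$. Then, with $1/0=\infty$,*
$$\ell_*(K)\sim D\,\rho^{2\frac{1-p}{2-p}}\sqrt\lambda,\qquad\text{where } D=\min\Big\{\lambda,\frac1{1-p}\Big\}.$$

For $p<1$ we have $\ln2\le D\le1/(1-p)$, and for $p=1$ we have $D=\ln(2n\rho^2)$. So Theorem B contains Theorems B and 5.2 of [GoLMP], and it determines the dependence on $p$. The four cases of their Theorem 5.1, and their Theorem A, are read off from Theorem A in Section 5. In one of those cases a factor is misplaced in the original statement and has to be moved; see Remark 5.3.

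The proof in [GoLMP] first describes the support function of each body through decreasing rearrangements, using Holmstedt's formula [H] and an analogue for weak-$\ell_p$. It then averages the head and the tail of the rearranged Gaussian sequence separately. This needs estimates for order statistics, and for sums of their powers, taken from [GoLSW1, GoLSW2]. We never compute a support function. The only probabilistic facts we use are an upper bound for $\mathbb E|g_1|^q$ and a lower bound for $\mathbb E\max_i|g_i|$, both proved in Section 2.

The individual devices are known. Enclosing an intersection of balls in an intermediate ball, and inscribing vectors with equal non-zero coordinates, is the method used for Kolmogorov widths of such intersections. See Vasil'eva [V], who builds on work of Galeev and Gluskin. Taking a logarithmic exponent is classical, and interpolated norms are combined with Gaussian moments in [R, Section 4]. The block argument of Lemma 3.2 is folklore; for vectors with equal non-zero coordinates it appears in [BBG, Lemma A.1]. For the special case $B_1^n\cap\rho B_2^n$, Bellec [B] gave another proof of the upper bound, by Maurey's method. The contribution of this note is a choice of exponents and vectors for which the two elementary bounds match over the whole range of parameters.

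## 2 Preliminaries and Notation

We write $B_p^n$ for the unit ball of the norm $\|\cdot\|_p$, $q'$ for the exponent conjugate to $q$, and $e_1,\dots,e_n$ for the standard basis. If $y_1^*\ge\dots\ge y_n^*$ are the numbers $|y_i|$ in decreasing order, then
$$B_{p\infty}^n=\{y : y_i^*\le i^{-1/p}\text{ for all } i\}.$$
For real $k\in[1,n]$, let $E_k$ be the span of $\{e_i:i\le k\}$. The letter $c$ denotes positive absolute constants, not always the same.

We assume $n\ge2$, since for $n=1$ Theorem A is trivial and Theorem B is vacuous. In both theorems $1\le m\le n$, so $\ln 2\le\lambda\le\ln(2n)$.

We use the standard inequalities
$$(\mathbb E|g_1|^q)^{1/q}\le\sqrt q\quad(q\ge1),\qquad\qquad \mathbb E\max_{i\le N}|g_i|\ge c\sqrt{\ln(4N)}\quad(N\ge1).\tag{2}$$
For the first, let $j=\lceil q/2\rceil$, so that $j\le q\le 2j$. Then $\mathbb Eg_1^{2j}=1\cdot3\cdots(2j-1)\le j^j$ by the arithmetic-geometric mean inequality. For the second, integrating the density over $[u,u+1]$ gives
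$$\Pr(|g_1|\ge u)\ge\sqrt{2/\pi}\,e^{-(u+1)^2/2}\ge e^{-u^2}/4\qquad(u\ge0).$$
So the maximum is at least $\sqrt{\ln N}$ with probability at least $1-e^{-1/4}$. Its mean is also at least $\mathbb E|g_1|$, and (2) follows.

## 3 Two estimates on Gaussian averages

The first lemma supplies all our upper bounds, and the second all our lower bounds.

**Lemma 3.1** *If $1\le q<\infty$ and $T\subset RB_{q'}^n$, then $\ell_*(T)\le R\sqrt q\,n^{1/q}$.*

**Proof:** By the inequalities of Hölder and Jensen,
$$\ell_*(T)\le R\,\mathbb E\Big(\sum_{i=1}^n|g_i|^q\Big)^{1/q}\le R\,(n\,\mathbb E|g_1|^q)^{1/q}.$$
Now apply (2). $\square$

**Lemma 3.2** *Let $T\subset\mathbb R^n$ be bounded and invariant under permutations and sign changes of the coordinates. If $1\le k\le n$ and $z\in T\cap E_k$, then*
$$\ell_*(T)\ge c\,\|z\|_1\sqrt{\ln(2n/k)}.$$

**Proof:** Fix disjoint sets $I_j\subset\{1,\dots,n\}$, $1\le j\le k$, each of size $N=\lfloor n/k\rfloor$. Given $g_1,\dots,g_n$, move $z_j$ to a position $i\in I_j$ where $|g_i|$ is largest, and give it the sign of $g_i$. The resulting vector lies in $T$, so
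$$\ell_*(T)\ge\mathbb E\sum_{j\le k}|z_j|\max_{i\in I_j}|g_i|=\|z\|_1\,\mathbb E\max_{i\le N}|g_i|.$$
Apply (2) and note that $4N\ge2n/k$. $\square$

## 4 Interpolation lemmas

Both $L$ and $K$ have the invariance required in Lemma 3.2. It remains to choose a ball and a vector for each of them.

**Lemma 4.1** *In the setting of Theorem A, assume $q_0<\ln(2n)$, and put $R=m^{1/q_0-1/q}$ and $k=2ne^{-q}$. Then $1\le k\le n$, $L\subset RB_{q'}^n$, and some $z\in L\cap E_k$ satisfies $\|z\|_1\ge Rn^{1/q}/(2e)$.*

**Proof:** Since $1\le q\le\max\{q_0,\lambda\}\le\ln(2n)$, we have $1\le k\le n$. Write $1/q=(1-\theta)/q_0+\theta/q_1$ with $0\le\theta\le1$. For $y\in L$, Hölder's inequality gives
$$\|y\|_{q'}\le\|y\|_{p_0}^{1-\theta}\|y\|_{p_1}^{\theta}\le t^\theta=R.$$

Take $z=Rk^{-1/q'}\sum_{i\le k}e_i$. Then $\|z\|_1\ge Rk^{1/q}/2\ge Rn^{1/q}/(2e)$. As $k=me^{\lambda-q}$, for $j=0,1$ we have
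$$\|z\|_{p_j}\le Rk^{1/q-1/q_j}=m^{1/q_0-1/q_j}\,e^{(\lambda-q)(1/q-1/q_j)}\le m^{1/q_0-1/q_j}.$$
The last step holds because $q$ lies between $\lambda$ and $q_j$. The right-hand side is $1$ for $j=0$ and $t$ for $j=1$, so $z\in L$. $\square$

**Lemma 4.2** *In the setting of Theorem B, put $q=\lambda+3$ and $k=\sqrt{mn}$. Then $K\subset(D+6)\,m^{1/q'-1/p}B_{q'}^n$, and some $z\in K\cap E_k$ satisfies $\|z\|_1\ge Dm^{1-1/p}/(8e)$.*

**Proof:** Let $s=q'=1+1/(\lambda+2)<3/2$, and note that $\rho=m^{1/2-1/p}$. Every $y\in K$ satisfies $y_i^*\le\min\{\rho i^{-1/2},i^{-1/p}\}$, and this bound decreases in $i$. Hence
$$\|y\|_s^s\le\int_0^m\rho^su^{-s/2}\,du+\int_m^\infty u^{-s/p}\,du=m^{1-s/p}\Big(\frac2{2-s}+\frac p{s-p}\Big).$$
The first fraction is at most $4$. The second is at most $D+2$, because $s-p=\frac1{\lambda+2}+(1-p)$. This proves the inclusion.

Let $h(u)=\max\{u,m\}^{-1/p}$ and $z=\frac12\sum_{i\le k}h(i)e_i$. Then $z_i^*\le i^{-1/p}$ and
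$$4\|z\|_2^2\le\int_0^\infty h(u)^2\,du=\frac{2\rho^2}{2-p}\le2\rho^2,$$
so $z\in K$. Since $h$ is non-increasing and is constant on $[0,1]$, the substitution $u=me^v$ gives
$$4\|z\|_1\ge h(1)+\sum_{i\le k}h(i)\ge\int_0^kh(u)\,du=m^{1-1/p}\Big(1+\int_0^{\frac12\ln(n/m)}e^{-v(1-p)/p}\,dv\Big).$$
The last integrand is at least $1/e$ for $v\le p/(1-p)$. So the expression in parentheses is at least
$$\frac1e\min\Big\{1+\frac12\ln\frac nm,\ \frac1{1-p}\Big\}\ge\frac D{2e}.\qquad\square$$

## 5 Gaussian averages of the two bodies

**Proof of Theorem A:** If $q_0\ge\ln(2n)$, then $e_1\in L\subset B_{s'}^n$ with $s=\ln(2n)$. Lemma 3.2 with $k=1$ and Lemma 3.1 give $c\sqrt s\le\ell_*(L)\le e\sqrt s$.

Otherwise take $R$, $k$ and $z$ from Lemma 4.1. Since $\ln(2n/k)=q$, the same two lemmas give
$$cR\sqrt q\,n^{1/q}\le\ell_*(L)\le R\sqrt q\,n^{1/q},$$
which is (1). $\square$

**Proof of Theorem B:** Take $q$, $k$ and $z$ from Lemma 4.2. Since $\ln(2n/k)\ge\lambda/2$ and $(n/m)^{1/q}\le e$, Lemmas 3.2 and 3.1 give
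$$cD\,m^{1-1/p}\sqrt\lambda\le\ell_*(K)\le e(D+6)\,m^{1-1/p}\sqrt{\lambda+3}.$$
The two sides are equivalent because $\lambda\ge D\ge\ln2$. Finally, $m^{1-1/p}=\rho^{2(1-p)/(2-p)}$. $\square$

The proofs are complete. We finish by rewriting Theorem A in the four cases of [GoLMP, Theorem 5.1], whose constant $c_1$ may be taken to be $1/e$.

**Corollary 5.1** *In the setting of Theorem A the following hold.*

*(i) If $q_0\ge\ln(2n)$, then $\ell_*(L)\sim\sqrt{\ln(2n)}$.*

*(ii) If $q_0<\ln(2n)\le q_1$, then $\ell_*(L)\sim t\sqrt{q_0+\ln(2n/t^{q_0})}$.*

*(iii) If $q_1<\ln(2n)$ and $t>e^{-q_1/r}n^{1/r}$, then $\ell_*(L)\sim t^{r/q_0}\sqrt{q_0+\ln(2n/t^r)}$, and*
$$c\,e^{-q_1/r}\sqrt{q_0}\,n^{1/q_0}\le\ell_*(L)\le\sqrt{q_0}\,n^{1/q_0}.\tag{3}$$

*(iv) If $q_1<\ln(2n)$ and $t\le e^{-q_1/r}n^{1/r}$, then $\ell_*(L)\sim t\sqrt{q_1}\,n^{1/q_1}$.*

**Proof:** Case (i) is part of Theorem A. In case (iv) we have $\lambda>q_1$, so $q=q_1$ in (1).

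In cases (ii) and (iii) we have $\lambda\le2q_1$, so $\max\{q_0,\lambda/2\}\le q\le\max\{q_0,\lambda\}$. Thus $1\le(n/m)^{1/q}\le e^2$, and (1) becomes
$$\ell_*(L)\sim m^{1/q_0}\sqrt{q_0+\lambda}.$$
This is the equivalence in (iii). It also gives (ii), because there $m^{1/q_0}=tm^{1/q_1}\in[t,et]$, and hence $\lambda\le\ln(2n/t^{q_0})\le\lambda+q_0$.

The upper bound in (3) is Lemma 3.1 for $L\subset B_{p_0}^n$. For the lower bound, the right-hand side of (1) equals
$$\sqrt q\,n^{1/q_0}(m/n)^{1/q_0-1/q}\ge\sqrt{q_0}\,n^{1/q_0}(m/n)^{1/r},$$
and $m/n>e^{-q_1}$. $\square$

**Remark 5.2** Theorem A of [GoLMP] is case (iv) with the extra summand $t^{r/q_0}\sqrt{q_0+\lambda}$, its constants being understood to multiply the whole sum. This summand does not change the order, since
$$t^{r/q_0}\sqrt{q_0+\lambda}\le tm^{1/q_1}\sqrt{q_1}\,e^{\lambda/q_1}=t\sqrt{q_1}\,(2n)^{1/q_1}.$$

**Remark 5.3** In [GoLMP, Theorem 5.1(iii)], the bounds for $t>c_1^{q_1/r}n^{1/r}$ are stated as
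$$c\sqrt{q_0}\,n^{1/q_0}\le\ell_*(L)\le Cc_1^{-q_1/r}\sqrt{q_0}\,n^{1/q_0}.$$
The upper bound follows from (3). However, the inclusions used in that paper put the factor $c_1^{q_1/r}$ on the left, as in (3), and without it the lower bound is false for every $c_1\in(0,1)$. Indeed, take $q_0=1$, $q_1$ large, $t=2c_1^{q_1-1}n^{1/r}$, and $n$ so large that $t\ge1$ and $\ln(2n)>q_1$. Lemma 3.1 for $L\subset tB_{p_1}^n$ gives
$$\ell_*(L)/n\le2c_1^{q_1-1}\sqrt{q_1},$$
which tends to $0$ as $q_1\to\infty$. Thus (3) is the corrected statement, and the equivalence in Corollary 5.1(iii) gives the exact order in this range.
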